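# Query Complexity of Some Sequence Clustering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two problems of choosing a cluster of $M$ points in a sequence of $N$ points of $\mathbb R^d$, where consecutive chosen indices differ by at least $T_{\min}$ and at most $T_{\max}$. For $M\ge\beta N$, the algorithms of Khamidullin, Khandeev and Panasenko read $O(1/(\beta\varepsilon))$ random points, form exponentially many candidate centers, and process the whole sequence once per candidate. We determine how many points must be read to shorten this list. Let points and candidates lie in the unit ball, let $\varepsilon$ be a small additive error in the normalized objective, and put $d_\varepsilon=\min\{d,1/\varepsilon\}$. For $\beta\le1/4$, $d\ge2$ and an absolute constant $c>0$, a list of at most $\exp(cd_\varepsilon)$ candidates requires $\Omega(d_\varepsilon/(\beta\varepsilon^2))$ queries, even adaptive ones. For fixed $\beta$ and $T_{\min}<T_{\max}$, a single candidate can be found with $d_\varepsilon\varepsilon^{-2}\operatorname{polylog}(1/\varepsilon)$ nonadaptive queries. In high dimension the optimal exponent of $1/\varepsilon$ is therefore 3, whereas exponent 2 suffices without the index constraints.

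**Keywords:** Clustering · Euclidean space · Randomized algorithm · Query complexity · Lower bound

## 1 Introduction

This paper concerns the sampling approach of [1] to two sequence clustering problems. Our aim is to find out how far the sampling can be pushed. In [1], a small sample produces a long list of possible cluster centers, and nearly all of the running time goes to testing them on the full input. For a long time series, one would prefer to read a few more points and discard most candidates in advance. We determine the price of doing so, up to logarithmic factors, for bounded data and a fixed cluster density.

Section 2 states the problems and reviews earlier work. Section 3 shows how to estimate the optima of two auxiliary problems from few queries. Section 4 contains the lower bound and the matching algorithm. The lower bound uses only the notation of Sect. 3.

## 2 Problems Formulation, Related Problems, and Known Results

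The input consists of a sequence $\mathcal Y=(y_1,\dots,y_N)$ in $\mathbb R^d$ and positive integers $T_{\min}$, $T_{\max}$ and $M>1$. A subset $\mathcal M=\{n_1<\dots<n_M\}$ of $\mathcal N=\{1,\dots,N\}$ is *feasible* if
$$T_{\min}\le n_m-n_{m-1}\le T_{\max},\qquad m=2,\dots,M. \tag{1}$$
We assume that a feasible set exists and write $\bar y(\mathcal M)$ for the centroid of its points.

**Problem 1.** Find a feasible set minimizing
$$F_1(\mathcal M)=\sum_{n\in\mathcal M}\|y_n-\bar y(\mathcal M)\|^2 .$$

**Problem 2.** Find a feasible set minimizing
$$F_2(\mathcal M)=MF_1(\mathcal M)+(N-M)\sum_{n\notin\mathcal M}\|y_n\|^2 .$$

Both problems are strongly NP-hard [2, 3]. For $M\ge\beta N$, the algorithms of [1] find $(1+\varepsilon)$-approximate solutions with constant probability. They draw $k=O(1/(\beta\varepsilon))$ points and take the centroids of all nonempty subsets of the sample as candidates. Dynamic programming then finds the best feasible set for each candidate.

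Candidate lists of this kind go back to Inaba, Katoh and Imai [4]. Bhattacharya, Jaiswal and Kumar [5] bound from below the size of a list that must serve every possible clustering of given points. In our setting the input determines the optimum, so one candidate always suffices, and the issue is the cost of finding it.

Without index constraints, sampling estimates squared-error clustering objectives on bounded data at the dimension-free rate $k^{-1/2}$; see [6] and Remark 1.

Closest to our upper bound is Newman's tester [7] for oblivious read-once branching programs of width $w$. It makes $(2^w/\varepsilon)^{O(w)}$ queries. We also use induction on the width, but we must estimate an optimal value, with an exponent of $1/\varepsilon$ independent of $w$.

We now describe the model. From here on, $M\ge\beta N$, and all points and candidates lie in the unit ball. An algorithm knows $N,M,T_{\min},T_{\max},d$. A *query* $n$ reveals $y_n$, and only queries are counted.

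Put $f=F_1/M$ in Problem 1 and $f=F_2/M^2$ in Problem 2, and let $f^*$ be the minimum of $f$. Replacing the centroid by a point $x$ gives
$$f(\mathcal M,x)=f(\mathcal M)+\|x-\bar y(\mathcal M)\|^2. \tag{2}$$
For a candidate $x$, the dynamic programming step minimizes $f(\cdot,x)$ over feasible sets. We call $x$

- *$\varepsilon$-useful* if some minimizer $\mathcal M$ of $f(\cdot,x)$ has $f(\mathcal M)\le f^*+\varepsilon$;
- an *$\varepsilon$-center* if $\min_{\mathcal M}f(\mathcal M,x)\le f^*+\varepsilon$.

By (2), an $\varepsilon$-center is $\varepsilon$-useful, whichever minimizer is chosen.

Our main results are a lower bound for finding a short list that contains an $\varepsilon$-useful point (Theorem 1) and an algorithm that finds one $\varepsilon$-center (Theorem 2). The lower bound needs no complexity hypothesis. Since $f^*\le1$ in Problem 1 and $f^*\le\beta^{-2}$ in Problem 2, it also applies to relative errors $\varepsilon$ and $\beta^2\varepsilon$, respectively.

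## 3 Auxiliary Problems

**Problem 3.** Given $g_1,\dots,g_N\in[0,4]$, find the minimum $G^*$ of $\sum_{n\in\mathcal M}g_n$ over feasible sets.

For a candidate $x$ in Problem 1, take $g_n=\|y_n-x\|^2$. In Problem 2, take
$$g_n=\frac MN\|y_n-x\|^2+\frac{N-M}{N}\,(1-\|y_n\|^2).$$
Then $\min_{\mathcal M}f(\mathcal M,x)$ equals $G^*/M$ in the first case. In the second it equals $NG^*/M^2$ plus a term independent of $x$.

Write $T=T_{\min}$. The index $1+iT+a$, where $0\le a<T$, belongs to *group* $i$ and has *phase* $a$. A feasible set has at most one element in each group. It is determined by its *offsets* $o_m=n_m-1-(m-1)T$, which satisfy
$$0\le o_1\le\dots\le o_M\le K,\qquad K:=N-1-(M-1)T. \tag{3}$$

We will estimate $G^*$ by means of a shortest path problem.

**Problem 4.** A network has vertex layers $U_0,\dots,U_\ell$, each of size at most $w$. The arc lengths from $U_{i-1}$ to $U_i$ form a matrix $Z_i+G_i$. The entries of $Z_i$ are known and lie in $\mathbb R\cup\{\infty\}$. The entries of $G_i$ lie in $[0,1]$, and query $i$ reveals them. Find the matrix $A$ of distances from $U_0$ to $U_\ell$.

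All matrix products below are min-plus products. The positions of infinite distances are known without queries.

A procedure is *oblivious* if the positions it queries depend only on its coins and on the size and accuracy parameters. Consider a quantity determined by a segment of $\ell$ positions. We call it *$H$-estimable*, where $H\ge1$, if for every $\tau>0$ an oblivious procedure finds it within $\tau$, with probability at least $2/3$, using at most $H(\ell/\tau)^2$ queries. For matrices, the error is the largest error of an entry. Taking medians of $O(\log(1/p))$ runs reduces the failure probability to $p$.

Put $B=13^2$. By padding, assume that $\ell$ is a power of $B$. Split the positions recursively into $B$ equal segments, and call the resulting segments *nodes*. The first lemma is a form of the multilevel Monte Carlo method [8].

**Lemma 1.** *If every node $J$ carries an $H$-estimable number $\psi(J)$, then $\sum_J\psi(J)$ is $O(H\log^6(2H\ell))$-estimable.*

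*Proof.* Let $\delta$ be the required accuracy. If $\delta<1$, read everything. Otherwise let $h=1+\log_B\ell$, and let $R\ge0$ be the least integer with $2\sqrt H\,\ell h\,2^{-R}\le\delta/2$.

For each $J$ and $0\le r\le R$, fix the coins of an estimate $\psi_r(J)$ of accuracy $\tau_r=2\sqrt H|J|2^{-r}$. Use medians of $O(\log(2H\ell))$ runs, so that all these estimates are accurate with probability $0.9$. Computing $\psi_0(J)$ needs no queries, and computing $\psi_r(J)$ needs $O(4^r\log(2H\ell))$.

If all estimates are accurate, $\sum_J\psi_R(J)$ is within $\delta/2$ of the answer. Compute $\sum_J\psi_0(J)$ exactly. For each depth and each $r\ge1$, estimate the sum of $\psi_r-\psi_{r-1}$ over that depth from $200R\,4^{R-r}$ random nodes.

Each sampled term is at most $3\tau_r$ in absolute value, so each of these $hR$ estimates has variance at most $9\delta^2/(800h^2R)$. By Chebyshev's inequality, their total error exceeds $\delta/2$ with probability below $0.05$. If $R=0$, no queries are made. Otherwise $4^R\le64Hh^2(\ell/\delta)^2$, which gives the stated cost. ∎

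For matrices with the same infinite entries, let $\Delta(X,Y)$ be the maximum minus the minimum of $X-Y$ over the finite entries. Clearly,
$$\Delta(X_1X_2,Y_1Y_2)\le\Delta(X_1,Y_1)+\Delta(X_2,Y_2).$$
Two finite entries $(u,v)$ and $(u',v')$ of $A$ are *$\rho$-separated* if
$$A(u,v')+A(u',v)>A(u,v)+A(u',v')+\rho.$$
Call $A'$ a *$\rho$-copy* of $A$ if $\Delta(A',A)\le\rho$, and $|A'-A|\le\rho/B$ at every entry that is $\rho$-separated from some other entry.

**Lemma 2.** *Let $A_i'$ be a $\rho$-copy of $A_i$ for $i=1,\dots,k$, where $k\le B$. Then $A=A_1\cdots A_k$ and $A'=A'_1\cdots A'_k$ satisfy $\Delta(A',A)\le6\rho$.*

*Proof.* Let $P$ be a shortest $u$–$v$ path for the matrices $A_i$, and let $P'$ be a shortest $u'$–$v'$ path for the matrices $A'_i$. We construct a $u$–$v$ path $\tilde P$ and a $u'$–$v'$ path $\tilde P'$ whose lengths satisfy
$$A'(\tilde P)+A(\tilde P')-A(P)-A'(P')\le6\rho. \tag{4}$$
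This gives $(A'-A)(u,v)-(A'-A)(u',v')\le6\rho$, as required.

Call a factor *close* if the entries that $P$ and $P'$ use in it are not $\rho$-separated. If at most one factor is close, keep both paths. The left side of (4) is then at most $\rho+B\cdot2\rho/B$.

Otherwise, cross the two paths in the first close factor and cross them back in the last. Each crossing contributes at most $2\rho$ to (4): one $\rho$ by closeness and one because $\Delta(A_i',A_i)\le\rho$. Between the crossings the terms cancel. Every remaining factor contributes at most $2\rho/B$. ∎

**Lemma 3.** *For fixed $w$, the matrix $A$ in Problem 4 is $O(\log^{8w}(2\ell))$-estimable.*

*Proof.* We use induction on $w$. For $w=0$, or if $A$ has no finite entry, there is nothing to estimate. Suppose that distance matrices of width $w-1$ are $H$-estimable. Let $A_J$ be the distance matrix across a node $J$.

*Constructing copies.* Given $\rho>0$, we construct a $\rho_k$-copy of $A_J$ for every node $J$ of depth $k$, where $\rho_k=\rho/13^k$. We proceed from the leaves upward. At a leaf $i$, use $Z_i$ if $\rho_k\ge B$, and make one query otherwise.

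Let $J$ be an internal node of depth $k$. Any prefix or suffix of $J$ is a union of runs of at most $B$ siblings, with at most one run at each depth below $J$. By Lemma 2, products of the available copies approximate its distance matrix with $\Delta$-error at most
$$6(\rho_{k+1}+\rho_{k+2}+\dotsb)\le\rho_k/2.$$
In particular, we have a matrix $\hat A$ with $\Delta(\hat A,A_J)\le\rho_k/2$.

Fix a finite entry $(u',v')$ of $A_J$. In each vertex layer of $J$, including the first and last, choose a vertex $z$ minimizing the approximate length of a route from $u'$ through $z$ to $v'$. The true length of this route is at most $A_J(u',v')+\rho_k$. Delete the chosen vertices. The reduced network has width at most $w-1$.

If $(u,v)$ is $\rho_k$-separated from $(u',v')$, no shortest $u$–$v$ path meets a deleted vertex. Indeed, crossing the two routes at that vertex would contradict separation. So the reduced network preserves this distance.

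Using fresh coins, estimate the distances in each of the at most $w^2$ reduced networks within $\eta=\rho_k/B$. Let $S$ be the entrywise minimum of these estimates, with deleted endpoints giving $\infty$. Then $S\ge A_J-\eta$ everywhere, and $S\le A_J+\eta$ at separated entries.

If $S$ has no finite entry, $\hat A$ is already a $\rho_k$-copy. Otherwise put
$$s=\min(S-\hat A),\qquad A'=\min\{S,\ \hat A+s+\rho_k/2\},$$
where $s$ is taken over the finite entries of $S$. We have $\hat A+s\le A'\le\hat A+s+\rho_k/2$, so $\Delta(A',A_J)\le\rho_k$. Also $s\ge\min(A_J-\hat A)-\eta$, which gives $A'\ge A_J-\eta$. Together with $A'\le S$, this shows that $A'$ is a $\rho_k$-copy.

Repeat each estimate $O(\log2\ell)$ times, so that all succeed with probability at least $1-1/(10B)$. Since
$$B^k\left(\frac{\ell/B^k}{\rho/13^k}\right)^2=(\ell/\rho)^2,$$
all depths together cost $O(H\log^2(2\ell)(\ell/\rho)^2)$ queries. The reduced networks depend on the data, but the positions queried for them do not. We always make the queries for $w^2$ networks, so the procedure is oblivious.

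*Recovering the additive constant.* Put $V(J)=\min A_J$. A $\rho$-copy determines $A_J-V(J)$ within $\rho$. Define
$$\psi(J)=V(J)-\sum_{J'\text{ child of }J}V(J'). \tag{5}$$
At a leaf, $\psi$ is 1-estimable. At an internal node, it is the least entry of the product of the matrices $A_{J'}-V(J')$. Hence $(\tau/B)$-copies of the children determine it within $\tau$, and it is $O(H\log^2(2\ell))$-estimable.

The sum of all $\psi(J)$ is $\min A$. Estimate it by Lemma 1 and add the estimate of $A-\min A$. This completes the induction. ∎

**Lemma 4.** *Fix $\beta$ and let $T_{\min}<T_{\max}$, $0<\varepsilon<1/2$. An oblivious procedure estimates $G^*/M$ within $\varepsilon$, with probability at least $2/3$, from $O(\varepsilon^{-2}\log^{O(1/\beta)}(1/\varepsilon))$ of the values $g_n$. The queried positions depend only on $N,M,T_{\min},T_{\max},\beta,\varepsilon$ and the coins.*

*Proof.* Constants may depend on $\beta$, and hence on $T\le2/\beta$. It suffices to obtain error $O(\varepsilon)$ for small $\varepsilon$.

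*(a) Reduction to $N=O((K+1)\varepsilon^{-3})$.* For $0\le t<1$, let $g(t,a)$ be the value at phase $a$ of group $\lfloor t(M-1)\rfloor$. Put
$$\Theta=\min_o\int_0^1g(t,o(t)\bmod T)\,dt,$$
where $o$ ranges over nondecreasing functions into $\{0,\dots,K\}$. We claim that
$$|G^*/M-\Theta|=O((K+1)/M). \tag{6}$$

A feasible set occupies all but $K$ of the first $M-1$ groups and has at most $K+1$ other elements. Its offsets, extended monotonically to the empty groups, define a function $o$. This proves one direction.

Conversely, given $o$, put $o(t)=K$ for $t\ge1$ and start at index 1. Make a step of length $T+1$ if the current offset is below the value of $o$ at the start of the current group, and a step of length $T$ otherwise. The first $M$ indices form a feasible set. The offset never exceeds this value of $o$ and is below it at most $K+1$ times. Also, $o$ is constant on all but $K$ groups. This proves (6).

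Suppose that $M>M':=\lceil(K+1)\varepsilon^{-3}\rceil$. Divide $[0,1)$ into $M'-1$ equal cells, choose a uniform time in each, and concatenate the corresponding groups. Append $K+1$ zeros. This gives an instance with cluster size $M'$ and the same $K$. Let $\Theta'$ be its value of $\Theta$.

Rounding the jumps of $o$ to cell boundaries changes either integral by $O(K/M')$. There are $\exp(O((K+1)\log(1/\varepsilon)))$ rounded functions. For each, the new integral is an average of independent terms whose expectation is the old integral. By Hoeffding's inequality, the two differ by more than $\varepsilon$ with probability $\exp(-\Omega((K+1)/\varepsilon))$. Thus $|\Theta'-\Theta|=O(\varepsilon)$ with probability $0.99$. By (6), we may work with the new instance, whose length is still $O(M')$.

*(b) Removing the cardinality constraint.* We use Lagrangian relaxation and total unimodularity, as in [9]. Call $P$ *admissible* in an interval $I\subseteq\mathcal N$ if $P\subseteq I$, its elements differ by at least $T$, and it meets every run of $T_{\max}$ consecutive indices of $I$. Put
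$$V_\lambda(I)=\min_{P\text{ admissible in }I}\ \sum_{n\in P}(g_n-\lambda),\qquad M_1=\lceil N/T\rceil,\qquad \Lambda=\frac{4M_1}{M_1-M+1}.$$
Since $M_1-M+1\ge(K+1)/T$, we have $4\le\Lambda=O(\varepsilon^{-3})$. We claim that
$$G^*=\min_I\ \max_{0\le\lambda\le\Lambda}\ \bigl(V_\lambda(I)+\lambda M\bigr). \tag{7}$$

An optimal set is admissible in its own span, so the right side is at most $G^*$.

For the converse, let $\phi_I(m)$ be the least cost $\sum_Pg_n$ of an admissible set of size $m$. All constraints concern sums of consecutive indicator variables, so their matrix is totally unimodular. Hence $\phi_I$ is convex, and the maximum in (7) equals
$$\min_m\bigl(\phi_I(m)+\Lambda(M-m)_+\bigr).$$
It remains to turn an admissible set of size $m$ into a feasible set at extra cost at most $\Lambda(M-m)_+$.

If $m\ge M$, keep $M$ consecutive elements. Otherwise extend the set at both ends by steps of length $T$, starting anywhere if it is empty. Each new element costs at most 4. If this process stops at a size $m'<M$, the set is admissible in $\mathcal N$. Since $\phi_{\mathcal N}(M_1)\le4M_1$, convexity gives $\phi_{\mathcal N}(M)\le\phi_{\mathcal N}(m')+\Lambda(M-m')$. This proves (7).

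*(c) Splitting an interval.* Restriction preserves admissibility, and an admissible set can always be extended across one additional index. So adding an index to $I$ changes $V_\lambda(I)$ by at most $\lambda+4$. Moreover, for adjacent intervals,
$$0\le V_\lambda(I_1\cup I_2)-V_\lambda(I_1)-V_\lambda(I_2)=O(\lambda+1). \tag{8}$$

The left inequality follows by restriction. The right one is immediate if $|I_1|\le T^2$. Otherwise let $r$ be the last index of $I_1$, and take optimal sets for both intervals. Remove the elements of $(r-T^2,r]$. Add each of $r-T^2$ and $r+1$ unless an element lies at distance less than $T$ from it. The gap across the boundary is now between $T^2$ and $T^2+2T$, so it can be filled with steps $T$ and $T+1$. Only $O(T)$ elements have changed, which proves (8).

*(d) Estimation.* Up to error $O(\varepsilon N)$ in (7), we may take $\lambda$ to be a multiple of $\varepsilon$ and put the endpoints of $I$ on a grid of step $\lceil\varepsilon N/\Lambda\rceil$. This leaves $\varepsilon^{-O(1)}$ pairs $(I,\lambda)$. After taking medians, it suffices to estimate one $V_\lambda(I)$ within $O(\varepsilon N)$ by queries independent of $I$ and $\lambda$.

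Cover $\mathcal N$ by disjoint windows of length $L=\lceil\Lambda/\varepsilon\rceil$. By (8), $V_\lambda(I)$ is within $O(\varepsilon N)$ of $\sum_WV_\lambda(W\cap I)$. Each term, after adding the known number $\lambda\lceil|W\cap I|/T\rceil$, lies in $[0,4L]$. So a sample of $\lceil\varepsilon^{-2}\rceil$ windows estimates the sum within $O(\varepsilon N)$ with probability $0.99$. If there are fewer windows than this, use all of $\mathcal N$ as a single window.

Concatenate the selected windows without reading them. Their total length is $\ell=\varepsilon^{-O(1)}$, and we need the sum of their terms within $\varepsilon\ell$. There are two cases, and we make the queries for both.

If $\lambda\le4$, define $V(J)$ for a node $J$ as the sum of $V_\lambda(J\cap W\cap I)$ over the selected windows. By (8), the numbers (5) are bounded by a constant $C$. They are $O(1)$-estimable: return zero if $\tau\ge C$, and read $J$ otherwise. Now apply Lemma 1.

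If $\lambda>4$, an optimal admissible set meets every run of $2T$ indices, since otherwise inserting an element lowers its value. We may thus replace $T_{\max}$ by $\min\{T_{\max},2T\}$. Admissible sets then correspond to paths in a network of width $O(T)$. A state records the current number of skipped indices and whether an element has been chosen. States are reset between windows, and positions outside $I$ are ignored. The term $-\lambda$ belongs to the known part of an arc length. Divide all lengths by 4 and apply Lemma 3. ∎

## 4 Lower Bound and Randomized Algorithm

Recall that $d_\varepsilon=\min\{d,1/\varepsilon\}$. We first describe the hard instances. They allow so few changes of phase that a feasible set cannot exploit random fluctuations of the points.

**Construction $\mathcal C$.**

*Input:* $\beta\le1/4$, $\varepsilon\le1/320$, $d\ge2$, and a large integer $q$.

*Step 1.* Let $T=T_{\min}$ be the largest odd integer with $T+1\le1/\beta$, and let $T_{\max}>T$ be arbitrary. Put
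$$b=20\varepsilon,\qquad D=\min\{d-1,\lfloor1/(8b)\rfloor\},\qquad N=DqT,\qquad M=D(q-1).$$
Divide the indices into $D$ *blocks* of $q$ groups each.

*Step 2.* For each block $j$, choose a *hidden phase* $\theta_j\in\{1,\dots,T-1\}$ uniformly and independently. Put $s_j=(-1)^{\theta_j}$.

*Step 3.* Let $e_0,\dots,e_D$ be coordinate vectors. For an index $n$ of phase $a$ in block $j$, define $v_n$ and $r_n$ as follows.

- If $a=0$, put $v_n=0$ and $r_n=\frac38-\frac1{4D}$.
- If $a\ne0$, put $v_n=\frac12(-1)^ae_j$ and choose $r_n\in\{\frac14,\frac12\}$ independently. The value $\frac12$ has probability $\frac12-4b$ if $a=\theta_j$, and probability $\frac12$ otherwise.

*Step 4.* Put $y_n=v_n\pm h_ne_0$, with independent uniform signs. Choose $h_n\ge0$ so that $\|y_n\|^2=r_n$ in Problem 1, and $\|y_n\|^2=\frac34-r_n/\alpha$ in Problem 2, where $\alpha=N/M-2\ge1$.

*Output:* the sequence $\mathcal Y$.

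These points exist and lie in the unit ball. Also $T\ge\max\{3,1/(2\beta)\}$ and $D\ge d_\varepsilon/320$, and $M\ge\beta N$ holds for $q>T$.

The next algorithm selects one candidate without processing the whole sequence.

**Algorithm $\mathcal B$.**

*Input:* query access to $\mathcal Y$, the integers $T_{\min},T_{\max},M$, and $\beta,\varepsilon$.

*Step 1.* If $d\le1/\varepsilon$, let $X$ be a $\sqrt{\varepsilon/2}$-net of the unit ball of size $\exp(O(d\log(1/\varepsilon)))$. Otherwise put $t=\lceil40/\varepsilon\rceil$, sample $\lceil2t/\beta\rceil$ points with replacement, and let $X$ consist of the centroids of all nonempty subsets of the sample, as in [1].

*Step 2.* Make the queries of $O(\log(2|X|))$ independent runs of Lemma 4 with accuracy $\beta\varepsilon/4$.

*Step 3.* For each $x\in X$, use these same points to carry out all the runs on the instance of Problem 3 defined by $x$. Take the median of the results.

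*Output:* a point of $X$ with the smallest median.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $0<\beta\le1/4$, $0<\varepsilon\le1/320$, $d\ge2$, and let $q$ be sufficiently large. For Problem 1 or 2, consider a randomized algorithm that makes at most*
$$\frac{c\,d_\varepsilon}{\beta\varepsilon^2}$$
*adaptive queries and outputs at most $\exp(cd_\varepsilon)$ points of the unit ball. On the sequence of Construction $\mathcal C$, its list contains an $\varepsilon$-useful point with probability less than $2/3$.*

**Theorem 2.** *Fix $\beta\in(0,1)$. Let $M\ge\beta N$, $T_{\min}<T_{\max}$, $0<\varepsilon<1/2$, and let $\mathcal Y$ lie in the unit ball. For Problem 1 or 2, Algorithm $\mathcal B$ returns an $\varepsilon$-center with probability at least $2/3$, using*
$$O\bigl(d_\varepsilon\,\varepsilon^{-2}\log^{O(1/\beta)}(1/\varepsilon)\bigr)$$
*nonadaptive queries.*

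*Proof of Theorem 1.* We show that a useful point reveals most of the signs $s_j$, and then that few queries cannot do so. All terms $o(1)$ refer to $q\to\infty$ and are uniform in $\mathcal M$ and $x$.

*The objective.* In (3) we have $K=DT+T-1$, independently of $q$. There are therefore at most $(M+1)^K$ feasible sets. Condition on the hidden phases. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the averages of $r_n$ and of $\langle y_n,e_0\rangle$ over every feasible set are within $q^{-1/3}$ of their expectations. Assume this event.

Let $p_{ja}$ be the fraction of the elements of $\mathcal M$ that have phase $a$ in block $j$. Then
$$\sum_ap_{ja}\le1/D+o(1). \tag{9}$$
For any phases $a_1,\dots,a_D$, some feasible set has $p_{ja_j}=1/D+o(1)$ for all $j$. To obtain it, make at most $T-1$ steps of length $T+1$ at the start of each block, and use steps of length $T$ elsewhere. The total offset is at most $D(T-1)\le K$.

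In both problems, $f(\mathcal M,x)$ is the average of $r_n-2\langle y_n,x\rangle+\|x\|^2$ over $\mathcal M$, plus a term independent of $\mathcal M$ and $x$. Hence, for some $c_0$ independent of $\mathcal M$ and $x$,
$$f(\mathcal M,x)=c_0+\|x\|^2-\sum_{j,a}p_{ja}\gamma_{ja}+o(1), \tag{10}$$
where
$$\gamma_{j0}=\frac1{4D},\qquad \gamma_{ja}=(-1)^ax_j+b\,\mathbf 1[a=\theta_j]\quad(a\ne0).$$

*Good clusters use the hidden phases.* Put $u=\sum_jp_{j0}$, $\pi=\sum_jp_{j\theta_j}$ and $\mu_j=\frac12\sum_{a\ne0}(-1)^ap_{ja}$. Minimizing (10) over $x$ gives
$$f(\mathcal M)=c_0-\frac u{4D}-b\pi-\sum_j\mu_j^2+o(1).$$
By (9), $\sum_j\mu_j^2\le(1-u)/(4D)+o(1)$. Thus
$$f(\mathcal M)\ge c_0-\frac1{4D}-b\pi-o(1).$$
Following the hidden phases gives $f^*\le c_0-\frac1{4D}-b+o(1)$. Consequently,
$$f(\mathcal M)\le f^*+\varepsilon\quad\Longrightarrow\quad\pi\ge0.95-o(1). \tag{11}$$

*Useful points reveal the signs.* Let $\mathcal M$ minimize $f(\cdot,x)$, and put $\gamma_j=\max_a\gamma_{ja}\in(0,2]$. Compare $\mathcal M$ with a set that follows a maximizing phase in each block. By (9) and (10),
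$$\sum_{j,a}p_{ja}(\gamma_j-\gamma_{ja})=o(1).$$
If $s_jx_j\le0$, then $\gamma_j-\gamma_{j\theta_j}\ge\frac1{4D}-b\ge b$. Such blocks therefore contribute only $o(1)$ to $\pi$. By (9) and (11), every $\varepsilon$-useful point satisfies
$$|\{j:s_jx_j>0\}|\ge0.9D. \tag{12}$$

*Few queries do not reveal the signs.* We now bound the probability of (12) under the unconditioned distribution. We apply the change-of-measure argument for bandits [10] to each block.

Let $Q$ be the query budget, and let $Q_j$ count the queries in block $j$. Let $m_j$ be the conditional expectation of $s_j$ given the transcript, including the coins. Put $Q_0=100Q/D$. Define $z_j=\operatorname{sgn}m_j$ if $Q_j\le Q_0$, and $z_j=0$ otherwise. Then
$$\mathbb E|m_j|\le\mathbb E[s_jz_j]+\Pr(Q_j>Q_0).$$
The variable $z_j$ is determined by the run stopped just before $Q_j$ would exceed $Q_0$.

Let $P_a$ be the law of this stopped run given $\theta_j=a$, and let $P_0$ be its law when block $j$ has no hidden phase. The answer distributions differ only at phase $a$ of block $j$. There, one answer has Kullback–Leibler divergence $-\frac12\ln(1-64b^2)\le64b^2$. The chain rule gives
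$$\sum_{a=1}^{T-1}\mathrm{KL}(P_0\|P_a)\le64b^2Q_0.$$
Since $T$ is odd, $\sum_{a=1}^{T-1}(-1)^a=0$. By the Pinsker and Cauchy–Schwarz inequalities,
$$\mathbb E[s_jz_j]=\frac1{T-1}\sum_{a=1}^{T-1}(-1)^a(\mathbb E_az_j-\mathbb E_0z_j)\le\sqrt{\frac{128b^2Q_0}{T-1}}\le0.01,$$
provided that $c$ is small enough. At most $D/100$ blocks can have $Q_j>Q_0$. Hence
$$\mathbb E\sum_j|m_j|\le0.02D. \tag{13}$$

If $\exp(cd_\varepsilon)<2$, the list has at most one point. By (13), its expected number of correct signs is at most $0.51D$. So (12) has probability at most $0.57$.

Otherwise $D\ge\ln2/(320c)$. By (13), we have $\sum_j|m_j|\le0.2D$ with probability at least $0.9$. Given the transcript, the signs are independent, because the likelihood factors over the blocks. On this event, Hoeffding's inequality bounds the conditional probability of (12) for each listed point by $e^{-0.18D}$. The total probability is at most $0.1+e^{(320c-0.18)D}$, which is below $0.2$ for small $c$.

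In either case, adding the probability $o(1)$ that (10) fails leaves a total below $2/3$. ∎

*Proof of Theorem 2.* Let $\mathcal M^*$ be optimal. With probability at least $0.9$, some $x\in X$ satisfies $\|x-\bar y(\mathcal M^*)\|^2\le\varepsilon/2$. This is immediate for the net.

For the sample, we argue as in [1, 4]. By Chernoff's inequality, fewer than $t$ draws fall in $\mathcal M^*$ with probability at most $e^{-t/4}$. Otherwise, the centroid of the first $t$ such draws has expected squared distance at most $1/t$ from $\bar y(\mathcal M^*)$. Markov's inequality gives the claim. By (2), this candidate is an $(\varepsilon/2)$-center.

The queries in Lemma 4 do not depend on $x$, and $y_n$ determines $g_n$ for every $x$. So with probability at least $0.9$, all medians in Step 3 are within $\beta\varepsilon/4$ of their values $G^*/M$. Since $N/M\le1/\beta$, the value of $\min_{\mathcal M}f(\mathcal M,x)$ at the output exceeds its minimum over $X$ by at most $\varepsilon/2$. The output is therefore an $\varepsilon$-center.

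Finally, $\log|X|=O(d_\varepsilon\log(1/\varepsilon))$, so Lemma 4 gives the query bound. ∎

**Remark 1.** The index constraints are responsible for the exponent 3. If $T_{\min}=1$ and $T_{\max}=N$, then
$$G^*=\max_{0\le\lambda\le4}\Bigl(\lambda M-\sum_n(\lambda-g_n)_+\Bigr).$$
The numbers $\lambda-g_n$ are affine functions of $(y_n,\|y_n\|^2)$ with coefficient vectors of bounded norm. By symmetrization and the contraction inequality, as in [6], a uniform sample of size $k$ estimates the average of $(\lambda-g_n)_+$ with expected error $O(k^{-1/2})$, simultaneously for all $x$ and $\lambda$. For fixed $\beta$, an $\varepsilon$-center is thus found with $O(\varepsilon^{-2})$ queries in every dimension.

## 5 Conclusion

For data in the unit ball, fixed $\beta\le1/4$, $T_{\min}<T_{\max}$ and $d\ge1/\varepsilon$, the cost of shortening the candidate list changes abruptly. With $O(1/\varepsilon)$ queries, the method of [1] gives $2^{O(1/\varepsilon)}$ candidates. Reducing their number to $\exp(c/\varepsilon)$ requires $\Omega(\varepsilon^{-3})$ queries. With a further polylogarithmic factor, one candidate suffices, and one run of dynamic programming then gives a solution with additive error $\varepsilon$.

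The lower bound concerns lists that are fixed before dynamic programming is run, as in [1]. The upper bound concerns queries and does not remove the exponential enumeration of candidates. The optimal dependence on $\beta$ and the exact logarithmic factor remain open.

## References

1. Khamidullin, S., Khandeev, V., Panasenko, A.: Randomized algorithms for some sequence clustering problems. In: LION 2020. LNCS. Springer, Cham (2020)
2. Kel'manov, A.V., Pyatkin, A.V.: On the complexity of some problems of choosing a subsequence of vectors. Zh. Vych. Mat. Mat. Fiz. (in Russian) **52**(12), 2284–2291 (2012)
3. Kel'manov, A., Khamidullin, S., Panasenko, A.: Exact algorithm for one cardinality-weighted 2-partitioning problem of a sequence. In: LION 2019. LNCS, vol. 11968, pp. 135–145. Springer, Cham (2020)
4. Inaba, M., Katoh, N., Imai, H.: Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In: SoCG 1994, pp. 332–339 (1994)
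5. Bhattacharya, A., Jaiswal, R., Kumar, A.: Faster algorithms for the constrained $k$-means problem. arXiv:1504.02564 (2015)
6. Biau, G., Devroye, L., Lugosi, G.: On the performance of clustering in Hilbert spaces. IEEE Trans. Inf. Theory **54**(2), 781–790 (2008)
7. Newman, I.: Testing membership in languages that have small width branching programs. SIAM J. Comput. **31**(5), 1557–1570 (2002)
8. Giles, M.B.: Multilevel Monte Carlo path simulation. Oper. Res. **56**(3), 607–617 (2008)
9. Mądry, A., Mitrović, S., Schmidt, L.: A fast algorithm for separated sparsity via perturbed Lagrangians. In: AISTATS 2018 (2018)
10. Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R.E.: The nonstochastic multiarmed bandit problem. SIAM J. Comput. **32**(1), 48–77 (2002)
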